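# Lock-Free Frank-Wolfe Algorithms and a Sharp Local Lemma for Interval Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe algorithms need no projection because each step is a convex combination. Their lock-free versions lose this property, since a thread computes its increment at one point and adds it to another. We determine when the iterates stay feasible nevertheless. For an atomically accessed memory cell, feasibility is guaranteed exactly when the step sizes satisfy Shearer's condition from the Lovász local lemma on the graph of overlapping updates. We then prove a new local lemma for interval graphs. If every update overlaps at most $2k$ others, steps up to $k^k/(k+1)^{k+1}$ are safe, and no larger constant step is. Asymptotically, this doubles the bounds given by Shearer's theorem and by the theory of delay equations. Without a bound on delays, a staleness-dependent step rule is safe if and only if it is dominated by a geometric distribution. When reads are inconsistent across cells, only product sets can be preserved by a constant step, however small.

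## 1 Introduction

Lock-free optimization lets threads add increments to a shared vector without waiting for one another [Recht *et al.*, 2011]. The Frank-Wolfe method [Frank and Wolfe, 1956] handles constraints through linear minimization. Gu, Xian and Huang [2019] combined the two ideas for the problem

$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\mathcal M\subset\mathbb R^d$ is compact and convex, and $f$ is smooth and possibly non-convex. In their algorithms, a thread reads $\widehat x_t$, computes an atom $d_t\in\mathcal M$, and later performs

$$x\leftarrow x+\gamma_t(d_t-\widehat x_t).\tag{2}$$

The stale point has a negative coefficient in (2), so the result may be infeasible. Gu *et al.* notice this. They enlarge $\mathcal M$ to its bounding box and assert, with no condition on the step size, that all reads lie in the box. This prompts our question: **for which step sizes and schedules does lock-free Frank-Wolfe stay feasible?**

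Other work on delayed Frank-Wolfe and related methods concentrates on convergence rates [Wang *et al.*, 2016; Zhuo *et al.*, 2020; Wan *et al.*, 2022; Sadiev *et al.*, 2026]. The results closest to our question come from two other fields. Write

$$\Gamma(k)=\frac{k^k}{(k+1)^{k+1}}=\max_{0\le\eta\le1}\eta(1-\eta)^k\sim\frac1{ek}.$$

In oscillation theory, $\Gamma(\tau)$ is the classical threshold for $z_{t+1}=z_t-\gamma z_{t-\tau}$ to have a positive solution [Erbe and Zhang, 1989; Győri and Ladas, 1991]. In probability, Shearer [1985] found the exact condition for the local lemma of Erdős and Lovász [1975]. His threshold for graphs of maximum degree $\kappa$ is $\Gamma(\kappa-1)$. Pegden [2012] gave an exact recursion for any given chordal graph. Better degree bounds are known for claw-free graphs [Fialho and Procacci, 2025], and exact thresholds are known for translation-invariant systems on the line [Mathieu and Temmel, 2012; Hofer-Temmel, 2015; Jansen, 2015]. An asynchronous schedule, however, produces an arbitrary interval graph, which need not be claw-free or translation-invariant. Table 1 compares the bounds.

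| Reference | Graphs covered | Bound | Asymptotically |
|---|---|---|---|
| Delay equations | Interval graphs (delay at most $\kappa$) | $\Gamma(\kappa)$ | $0.368/\kappa$ |
| Shearer [1985] | All graphs | $\Gamma(\kappa-1)$ | $0.368/\kappa$ |
| Fialho and Procacci [2025] | Claw-free graphs | $1/(2\kappa+1)$ | $0.5/\kappa$ |
| Mathieu and Temmel [2012] | Powers of a path | $\Gamma(\kappa/2)$ | $0.736/\kappa$ |
| **Theorem 2** | **All interval graphs** | $\Gamma(\kappa/2)$, **optimal** | $0.736/\kappa$ |

*Table 1: Safe steps when each update overlaps at most $\kappa$ others, for even $\kappa$. The middle three rows apply to Frank-Wolfe through our Theorem 1.*

**Contributions.** To our knowledge, the following results are new.

1. We identify feasibility of (2) with Shearer's condition (Theorem 1).
2. We prove a local lemma for interval graphs with the optimal constant $2/e$ in place of $1/e$. It is exact for every even degree (Theorem 2). This is our main technical result.
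3. We characterize the safe staleness rules (Theorem 3) and the sets that survive inconsistent reads (Theorem 4).

**Organization.** Section 2 describes the algorithms. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Lock-Free Frank-Wolfe Algorithms

We first recall the algorithm of Gu *et al.* and then give a damped version. The coordinates are partitioned into *cells*, which are the units of atomic access. A cell may be a single coordinate, a block, or the whole vector. We write $x^c$ for the part of $x$ in cell $c$.

### 2.1 AsySFW Algorithm

**Algorithm 1** (AsySFW [Gu *et al.*, 2019]). Start at $x_0\in\mathcal M$. The threads repeat the following steps until $T$ updates have been started, and all started updates are completed.

1. **Read** the cells one at a time to obtain $\widehat x_t$.
2. **Compute** a mini-batch gradient $v_t$ at $\widehat x_t$ and an atom $d_t\in\arg\min_{d\in\mathcal M}\langle v_t,d\rangle$.
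3. **Update** each cell $c$ by adding $\gamma_t(d_t^c-\widehat x_t^c)$.

### 2.2 Damped Algorithm

The *staleness* $k_t^c$ is the number of writes to cell $c$ between the read and the write of that cell by update $t$.

**Algorithm 2** (Damped AsySFW). Fix $\eta\in(0,1)$. Run Algorithm 1 with the step $\gamma_t^c=\eta(1-\eta)^{k_t^c}$ on cell $c$.

### 2.3 Discussions

1. **Gradient Estimator:** Our feasibility guarantees use only that $d_t\in\mathcal M$. They therefore also cover inexact oracles and the variance-reduced algorithm AsySVFW of Gu *et al.*
2. **Computing Environment:** A server that replaces its current vector by $(1-\gamma)x+\gamma d_t$ is trivially feasible. Our question concerns the additive update (2). Algorithm 1 needs only atomic reads and additions. Algorithm 2 also needs a counter in each cell, read and incremented atomically with the addition.

## 3 Feasibility Analysis

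We fix the model, describe the difficulties, and then state the theorems.

### 3.1 Basic Assumptions and Notations

**Assumption 1 (Atomic cells).** *Each read of a cell and each addition to it takes effect at a single instant, and these instants are distinct. A read returns the initial content plus all earlier additions.*

Assumption 1 holds throughout. The next assumption is used only in Theorem 5.

**Assumption 2 (Smoothness).** *The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.*

**Notations.**

- $D$ is the Euclidean diameter of $\mathcal M$, and $g(x)=\max_{d\in\mathcal M}\langle\nabla f(x),x-d\rangle$ is the Frank-Wolfe gap.
- $\Omega$ is the product of the projections of $\mathcal M$ onto the cells. With one cell, $\Omega=\mathcal M$. With scalar cells, $\Omega$ is the box of Gu *et al.*
- The *history* of a cell consists of the instants $r_t<w_t$ at which each update reads and writes it.
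- The *overlap graph* of a history joins two updates if their intervals $[r_t,w_t]$ meet. These graphs are exactly the interval graphs. $N[t]$ consists of $t$ and its neighbors.
- The *lifetime graph* is defined in the same way, with intervals from an update's first read to its last write. It contains the overlap graph of every cell.
- For a set $S$ of updates, the alternating independence polynomial of the overlap graph is
$$Z(S)=\sum_{I\subseteq S\text{ independent}}\ \prod_{t\in I}(-\gamma_t).$$

**Definition 1 (Safety).** *A history with steps $\gamma_t>0$ is safe if, for every convex set $C$ and all $x_0,d_1,\dots,d_T\in C$, the content of the cell under (2) lies in $C$ at all times.*

If every cell's history is safe, then the shared vector and all reads lie in $\Omega$.

### 3.2 Difficulties of the Feasibility Analysis

**Negative Coefficients:** Each update subtracts a stale copy of every atom it has seen. Feasibility therefore depends on cancellation over the whole history and cannot be checked one step at a time.

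**Uneven Overlap:** When threads take turns, half of an update's neighbors write before it and half write after it. In general, a slow update may contain many fast ones, so that all its neighbors write first. Bounding the delay by the degree then loses a factor of two. We recover this factor through an entropy inequality.

**Inconsistent Read:** Different cells may give different weights to the same atom. Some coherence within a cell is also necessary. Let $\mathcal M=[0,1]$ and $x_0=0$, and perform two updates in sequence with $d_1=1$ and $d_2=0$. A read that contains only the second increment returns $-\gamma^2$. The arbitrary masks in equation (6) of Gu *et al.* permit such a read, whereas Assumption 1 excludes it.

### 3.3 Feasibility and Convergence Results

**AsySFW:** Number the updates of a history by read time, and let $R(t)=\max\{u:r_u<w_t\}$. Updates $t<u$ are adjacent exactly when $u\le R(t)$.

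**Theorem 1.** *For a history with positive steps, the following are equivalent.*

*(a) The history is safe.*

*(b) $Z(S)\ge0$ for every set $S$ of updates.*

*(c) There are $\eta_1,\dots,\eta_T\in[0,1]$ with*
$$\gamma_t=\eta_t\prod_{u=t+1}^{R(t)}(1-\eta_u)\quad\text{for all }t.\tag{3}$$

*In that case the final content equals $y_T$, where $y_0=x_0$ and $y_t=(1-\eta_t)y_{t-1}+\eta_td_t$.*

**Remark 1.** Condition (b) is the non-strict form of Shearer's condition, with step sizes in the role of probabilities. The equivalence of (b) and (c) is, apart from boundary cases, due to Pegden [2012]. The link to (a) is new. It shows that every safe run can be rewritten as a serial run on the same atoms, with steps $\eta_t\ge\gamma_t$.

**Theorem 2 (Local lemma for interval graphs).** *Give the vertices of a finite interval graph weights $\gamma_t>0$. Suppose that either*

*(i) the maximum degree is at most $\kappa$, where $\kappa\ge1$, and $\gamma_t\le\Gamma(\kappa/2)$ for all $t$; or*

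*(ii) $\sum_{u\in N[t]}\gamma_u\le2/e$ for all $t$.*

*Then $Z(S)>0$ for all $S$. In particular, every history with this overlap graph and these steps is safe.*

*Conversely, let $\kappa$ be even and $\gamma>\Gamma(\kappa/2)$. When $\kappa/2+1$ threads take turns, the degree is at most $\kappa$, and Algorithm 1 with constant step $\gamma$, $f(x)=x$ and $x_0=1$ eventually leaves $\mathcal M=[0,1]$. The constant $2/e$ in (ii) cannot be increased.*

**Remark 2.** Shearer's theorem states that if $Z(S)>0$ for all $S$, then events with this dependency graph and probabilities at most $\gamma_t$ can all be avoided with positive probability (see also [Scott and Sokal, 2005]). Theorem 2 thus says that powers of paths are extremal among interval graphs of a given even maximum degree. The improvement does not extend to chordal graphs, since trees approach Shearer's bound.

**Remark 3.** The degree $\kappa$ is the overlap parameter of Mania *et al.* [2017]. Staleness at most $\tau$ implies $\kappa\le2\tau$. Hence, under Assumption 1, the box containment asserted by Gu *et al.* holds for all instances and all schedules of staleness at most $\tau\ge1$ exactly when $\gamma\le\Gamma(\tau)$. Their prescribed steps meet this condition once $T$ is large.

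**Damped AsySFW:** We next remove every bound on delays.

**Theorem 3.** *Let $\varphi:\{0,1,\dots\}\to(0,\infty)$, and give an update of staleness $k$ the step $\varphi(k)$. Every history is safe if and only if there is $\eta\in(0,1)$ such that*
$$\varphi(k)\le\eta(1-\eta)^k\quad\text{for all }k\ge0.$$

**Remark 4.** Dividing the step by the staleness [Zhang *et al.*, 2016] is therefore unsafe, as is any polynomial damping. Exponential damping has been used for stochastic gradient descent [Chan and Lane, 2014]. For update (2), feasibility forces it.

**Inconsistent Reads:** The preceding results keep the iterates in $\Omega$. We now compare $\Omega$ with $\mathcal M$.

**Theorem 4.** *Run Algorithm 1 with a constant step $\gamma\in(0,1)$.*

*(a) If $\mathcal M\ne\Omega$, then some execution with two updates, in which $x_0,d_1,d_2$ are exposed points of $\mathcal M$, ends outside $\mathcal M$.*

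*(b) If the lifetime graph has degree at most $\kappa$ and $\gamma\kappa\le1/4$, then every read is within $4\gamma\kappa D$ of $\mathcal M$, and the final vector is within $2\gamma\kappa D$ of $\mathcal M$.*

Finally, we check that damping preserves the usual non-convex rate.

**Theorem 5.** *Suppose that Assumption 2 holds and $\mathcal M=\Omega$. Let $\delta=f(x_0)-\min_{\mathcal M}f$. Run Algorithm 2 on $p$ threads with $\eta\le1/(4p)$. For every schedule, all reads lie in $\mathcal M$, and*
$$\min_t g(\widehat x_t)\le\frac{2\delta}{\eta T}+4\eta pLD^2+\frac{2D}{T}\sum_{t=1}^T\|v_t-\nabla f(\widehat x_t)\|.$$

**Remark 5.** Take $T\ge8p\delta/(LD^2)$ and $\eta=\sqrt{\delta/(2pLD^2T)}$. Suppose each update draws $b$ independent samples of variance at most $\sigma^2$ after its read. The expected bound is then at most $4D\sqrt{2pL\delta/T}+2D\sigma/\sqrt b$. It involves neither the maximum delay nor the gradient bound of Gu *et al.* The proof is a standard perturbed-iterate argument [Mania *et al.*, 2017]. Replacing the maximum delay by the number of workers follows Koloskova *et al.* [2022] and Mishchenko *et al.* [2022].

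## 4 Examples

We illustrate the results by direct calculation. No experiments were run.

**Leaving the Box.** Let two threads alternate on $f(x)=x$ over $[0,1]$ with $\gamma=1/3$. The memory holds
$$1,\quad \tfrac23,\quad \tfrac13,\quad \tfrac19,\quad 0,\quad -\tfrac1{27}.$$
With $\gamma\le1/4$, this schedule is safe for every choice of atoms.

**Size of the Improvement.** For $\kappa=30$, the delay bound allows $\gamma\approx0.0121$ and Shearer's bound allows $\gamma\approx0.0125$. The exact threshold is $\Gamma(15)\approx0.0237$.

**Trace-Norm Ball.** Take the unit trace-norm ball of $2\times2$ matrices with scalar cells. Let $x_0=d_2=\operatorname{diag}(1,0)$ and $d_1=\operatorname{diag}(0,1)$. Suppose update 2 sees update 1 only in entry $(1,1)$. The final matrix is $\operatorname{diag}(1-\gamma+\gamma^2,\gamma)$, which has trace norm $1+\gamma^2$.

## 5 Conclusion

Feasibility of the lock-free Frank-Wolfe update is equivalent to Shearer's condition on the overlap graph. Because this graph is an interval graph, the safe step is asymptotically twice the general local lemma bound. We obtained the exact threshold for every even overlap. For odd $\kappa\ge3$, our results place it between $\Gamma(\kappa/2)$ and $\Gamma((\kappa-1)/2)$, and we leave its exact value open.

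## Appendix

### A.1 Proof of Theorem 1

Let $Z(\alpha,\theta)$ denote $Z(\{t:\alpha<r_t,\ w_t\le\theta\})$.

**Lemma 1.** *The content of the cell at time $\theta$ is*
$$x(\theta)=Z(-\infty,\theta)\,x_0+\sum_{t:\,w_t\le\theta}\gamma_tZ(w_t,\theta)\,d_t.\tag{4}$$
*The coefficients sum to one, and the history is safe exactly when they are nonnegative at all times.*

*Proof.* An independent set is a family of disjoint intervals. Grouping the nonempty ones by their last interval gives
$$Z(\alpha,\theta)=1-\sum_{s:\ \alpha<r_s,\ w_s\le\theta}\gamma_sZ(\alpha,r_s).$$
Hence the right side of (4) satisfies
$$x(\theta)=x_0+\sum_{s:\,w_s\le\theta}\gamma_s\big(d_s-x(r_s)\big),$$
and this recursion determines the content. Taking all points equal shows that the coefficients sum to one, so nonnegative coefficients imply safety. If a coefficient is negative, take $C=[0,1]$, set the corresponding point to $1$, and set all others to $0$. The content is then negative. ∎

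Algorithm 1 can produce this violation. With $f_1(x)=x$, $f_2(x)=-x$ and sampling with replacement, every atom sequence in $\{0,1\}^T$ has positive probability.

Put $Z_t=Z(\{t,\dots,T\})$, so that $Z_{T+1}=1$. Splitting on whether an independent set contains $t$ gives
$$Z_t=Z_{t+1}-\gamma_tZ_{R(t)+1}.\tag{5}$$
By (4), the final coefficient of $x_0$ is $Z_1$, and that of $d_t$ is $\gamma_tZ_{R(t)+1}=Z_{t+1}-Z_t$.

**(b) implies (a).** This follows from Lemma 1.

**(a) implies (c).** We use induction on $T$. Safety gives $0\le Z_1\le\dots\le Z_{T+1}=1$. Let $j\ge1$ be the least index with $Z_{j+1}>0$. For $t\ge j$, set $\eta_t=1-Z_t/Z_{t+1}\in[0,1]$. The right side of (3) telescopes to $(Z_{t+1}-Z_t)/Z_{R(t)+1}=\gamma_t$.

If $j>1$, then $Z_1=\dots=Z_j=0$. For $t<j$, (5) forces $Z_{R(t)+1}=0$, so $R(t)<j$. Thus updates $1,\dots,j-1$ finish before update $j$ starts. They form a shorter safe history, and induction supplies their $\eta_t$.

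**(c) implies (b).** Fix $S$ and put $Y_t=Z(S\cap\{t,\dots,T\})$. We show by downward induction that $Y_t\ge(1-\eta_t)Y_{t+1}\ge0$. If $t\notin S$, then $Y_t=Y_{t+1}$. If $t\in S$, then
$$Y_t=Y_{t+1}-\eta_t\Big(\prod_{u=t+1}^{R(t)}(1-\eta_u)\Big)Y_{R(t)+1}\ge Y_{t+1}-\eta_tY_{t+1}.$$

Finally, (3) and (5) give $Z_t=\prod_{u\ge t}(1-\eta_u)$. The final coefficient of $d_t$ is therefore $\eta_t\prod_{u>t}(1-\eta_u)$, as in the serial recursion. ∎

### A.2 An Entropy Inequality

Let $\psi(x)=x\log x$ with $\psi(0)=0$, and let
$$H(x,y)=\psi(x+y)-\psi(x)-\psi(y).$$
The function $H$ is homogeneous of degree one, and $H(1,k)=\log(1/\Gamma(k))$. For $x>0$ we have $\partial_yH=\log(1+x/y)$, so $H(x,\cdot)$ is increasing and strictly concave.

Consider any integer function $R$ on $\{1,\dots,m\}$ with $t\le R(t)\le m$, and any weights $\pi_t>0$. Write $\pi(A)=\sum_{t\in A}\pi_t$, and define
$$B_t=\pi(\{s<t:R(s)\ge t\}),\qquad \ell(t)=\min\{s:R(s)\ge t\},$$
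$$J_t=\{\ell(t),\dots,R(t)\}\setminus\{t\}.$$
Thus $B_t$ is the weight of the earlier neighbors of $t$. The function $\ell$ is nondecreasing, and $\ell(t)\le t$.

**Lemma 2.** *If $R(1)>1$, then*
$$\sum_tH(\pi_t,B_t)<\sum_tH\Big(\pi_t,\frac{\pi(J_t)}2\Big).\tag{6}$$

*Proof.* Let $\bar R(t)=\max_{s\le t}R(s)$. Every function between $R$ and $\bar R$ has the same running maximum, and hence the same $\ell$. We prove (6) for $\bar R$ and then lower $\bar R$ to $R$.

*Step 1: the function $\bar R$.* Put $F_t=\pi(\{t+1,\dots,\bar R(t)\})$. Since $\bar R$ is nondecreasing, $\pi(J_t)=B_t+F_t$. Represent $t$ by the interval $[t,\ \bar R(t)+t/(m+1)]$. These intervals end in the order in which they start.

Let $\mu(\theta)$ be the total weight of the intervals containing $\theta$. When interval $t$ starts, $\mu$ rises from $B_t$ to $B_t+\pi_t$. When it ends, $\mu$ falls from $F_t+\pi_t$ to $F_t$. The function $\psi(\mu)$ starts and ends at zero, so its jumps sum to zero. This gives
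$$\sum_tH(\pi_t,B_t)=\sum_tH(\pi_t,F_t).$$
Averaging the two sides and using concavity proves (6) for $\bar R$. The inequality is strict because $B_1=0<F_1$.

*Step 2: lowering one value.* Lower the current value at $t$ from $u>t$ to $u-1$, staying at or above $R(t)$. On the left of (6), only $B_u$ changes, say from $\beta+\pi_t$ to $\beta$. On the right, only $\pi(J_t)$ changes, from $\omega+\pi_u$ to
$$\omega=\pi(\{\ell(t),\dots,u-1\}\setminus\{t\}).$$
Every remaining earlier neighbor $s$ of $u$ satisfies $s\ne t$ and $\ell(t)\le\ell(u)\le s<u$. Hence $\beta\le\omega$.

The left side decreases by
$$H(\pi_u,\beta+\pi_t)-H(\pi_u,\beta)=\int_0^{\pi_u}\log\Big(1+\frac{\pi_t}{\beta+y}\Big)\,dy.$$
The right side decreases by
$$H\Big(\pi_t,\frac{\omega+\pi_u}2\Big)-H\Big(\pi_t,\frac\omega2\Big)=\int_0^{\pi_u}\frac12\log\Big(1+\frac{2\pi_t}{\omega+y}\Big)\,dy.$$
Since $\beta\le\omega$ and $\frac12\log(1+2z)\le\log(1+z)$ for $z\ge0$, the left side decreases at least as much as the right. Each such step therefore preserves (6). ∎

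The set $J_t$ may contain non-neighbors of $t$. The next lemma shows that this costs nothing after summation.

**Lemma 3.** *For each $u$ there is a vertex $u^*$ with $\{t:u\in J_t\cup\{t\}\}\subseteq N[u^*]$.*

*Proof.* Choose $u^*\le u$ with $R(u^*)=\max_{s\le u}R(s)$. Suppose $\ell(t)\le u\le R(t)$. The first inequality gives $t\le R(\ell(t))\le R(u^*)$. If $t\ge u^*$, this shows $t\in N[u^*]$. If $t<u^*$, then $u^*\le u\le R(t)$, so again $t\in N[u^*]$. ∎

### A.3 Proof of Theorem 2

**A critical subgraph.** Suppose that some $Z(S)\le0$. Let $\lambda\in(0,1]$ be the least number such that some $Z(S)$ vanishes for the weights $q_t=\lambda\gamma_t$. From now on, evaluate $Z$ at these weights. Choose an inclusion-minimal $S$ with $Z(S)=0$. By continuity and minimality, $Z$ is positive on every proper subset of $S$.

The set $S$ induces a connected graph, because $Z$ is multiplicative over components. It has $m\ge2$ vertices, because $q_t<1$. Conditions (i) and (ii) pass to this subgraph with the weights $q$. Represent it by intervals with distinct endpoints, number them $1,\dots,m$ by left endpoint, and define $R$ and $Z_t$ for this subgraph.

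Set $\eta_t=1-Z_t/Z_{t+1}$. By (5), we have $\eta_1=1$, $0<\eta_t<1$ for $t\ge2$, and
$$q_t=\eta_t\prod_{u=t+1}^{R(t)}(1-\eta_u).\tag{7}$$

**Choice of $\pi$.** Set $\pi_1=1$ and recursively $\pi_t=B_t\eta_t/(1-\eta_t)$ for $t\ge2$. Every $t\ge2$ has an earlier neighbor, since otherwise no edge would join $\{1,\dots,t-1\}$ to $\{t,\dots,m\}$. Hence all $\pi_t$ are positive and $R(1)>1$.

Rescale so that $\sum_t\pi_t=1$. For every $t$ we have $\eta_t=\pi_t/(\pi_t+B_t)$. Take logarithms in (7), multiply by $\pi_t$, and sum. With Lemma 2, this gives
$$\begin{aligned}\sum_t\pi_t\log\frac1{q_t}&=\sum_t\pi_t\log\frac1{\eta_t}+\sum_{t\ge2}B_t\log\frac1{1-\eta_t}\\&=\sum_tH(\pi_t,B_t)<\sum_tH\Big(\pi_t,\frac{\pi(J_t)}2\Big).\end{aligned}\tag{8}$$

**Case (i).** The set in Lemma 3 contains $u$ and has at most $\kappa+1$ elements. Thus each $u$ lies in at most $\kappa$ of the sets $J_t$, and $\sum_t\pi(J_t)\le\kappa$. By homogeneity and Jensen's inequality, the last sum in (8) equals
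$$\sum_t\pi_tH\Big(1,\frac{\pi(J_t)}{2\pi_t}\Big)\le H(1,\kappa/2)=\log\frac1{\Gamma(\kappa/2)}.$$
The first sum in (8) is at least this number, because $q_t\le\Gamma(\kappa/2)$. This is a contradiction.

**Case (ii).** Concavity of the logarithm gives
$$H(x,y)=\int_y^{x+y}\log(ez)\,dz-x\log x\le x\log\frac{e(x+2y)}{2x}.$$
Apply this to (8), and then use Jensen's inequality:
$$0<\sum_t\pi_t\log\frac{e\,q_t\,\pi(J_t\cup\{t\})}{2\pi_t}\le\log\Big(\frac e2\sum_tq_t\,\pi(J_t\cup\{t\})\Big).$$
By Lemma 3,
$$\sum_tq_t\,\pi(J_t\cup\{t\})\le\sum_u\pi_u\sum_{t\in N[u^*]}q_t\le\frac2e.$$
This is again a contradiction. Hence $Z(S)>0$ for all $S$ in both cases, and Theorem 1 gives safety.

**Sharpness.** Now number the updates $0,1,\dots$ by write time, and let $k_t$ be the staleness of update $t$. For $f(x)=x$ on $[0,1]$, every atom is $0$. The content $z_t$ after $t$ writes satisfies
$$z_0=1,\qquad z_{t+1}=z_t-\gamma_tz_{t-k_t}.\tag{9}$$
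If all $z_t$ are positive, the numbers $a_t=1-z_{t+1}/z_t$ lie in $(0,1)$ and satisfy
$$\gamma_t=a_t\prod_{s=t-k_t}^{t-1}(1-a_s).\tag{10}$$

Let $k=\kappa/2$. When $k+1$ threads take turns, $k_t=\min(t,k)$ and the degree is at most $2k$. Suppose that $\gamma_t=\gamma$ and that $z_t$ is never negative. Then $z_t$ is never zero either, since the update after a first zero would subtract a positive amount.

Let $a=\liminf a_t$. Passing to the limit in (10) along a subsequence with $a_t\to a$ gives $\gamma\le a(1-a)^k\le\Gamma(k)$. So every larger step leaves $[0,1]$.

In this schedule the neighborhood sums are at most $(2k+1)\gamma$. Since $(2k+1)\Gamma(k)\to2/e$, the constant in (ii) is optimal. ∎

### A.4 Proof of Theorem 3

Number the updates $0,1,\dots$ by write time. Every finite sequence with $0\le k_t\le t$ is the staleness sequence of some history: let update $t$ read when exactly $t-k_t$ writes have occurred.

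**Sufficiency.** Let $z_t$ be the coefficient of $x_0$, or of one fixed atom, after $t$ writes. It is zero until that point enters the memory, then takes a positive value, and afterwards obeys $z_{t+1}=z_t-\varphi(k_t)z_{t-k_t}$.

We claim that $z_{t+1}\ge(1-\eta)z_t\ge0$ for all $t$. This is clear up to the time of entry. After that, the induction hypothesis gives $z_t\ge(1-\eta)^{k_t}z_{t-k_t}\ge0$. Hence $\varphi(k_t)z_{t-k_t}\le\eta z_t$, which proves the claim. Lemma 1 gives safety.

**Necessity.** Suppose every history is safe, and consider (9) with $\gamma_t=\varphi(k_t)$. All $z_t$ are positive, since a first zero followed by an update of staleness one would give a negative value. So (10) holds for every history, with $a_t\in(0,1)$.

Let $E$ be the set of $a\in[0,1)$ such that, for every $j$, some history ends with $j$ consecutive values $a_t\ge a$. Then $0\in E$. Put $\eta=\sup E$.

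Suppose $\varphi(k)>\eta(1-\eta)^k$ for some $k$. Choose $a\in E$ so close to $\eta$ that
$$a'=\varphi(k)/(1-a)^k>\eta.$$
Take a history whose last $k$ values are at least $a$, and append any number of updates of staleness $k$. By (10) and induction, every new value is at least $a'$. Hence $a'<1$ and $a'\in E$, contradicting $a'>\eta$.

Thus $\varphi(k)\le\eta(1-\eta)^k$ for all $k$. Since $\varphi(1)>0$, we have $0<\eta<1$. ∎

### A.5 Proof of Theorem 4

**(a)** Fix a cell $c$, and let $P_c$ be the coordinate projection onto it. Use the following schedule. Update 1 reads all cells, and update 2 reads all cells except $c$. Update 1 then writes. Finally, update 2 reads $c$ and writes. With $x_0=d_2=x$ and $d_1=d$, the final vector is
$$\Phi_c(x,d)=x+\gamma(d-x)-\gamma^2P_c(d-x).$$

Suppose this lies in $\mathcal M$ for all $c$ and all exposed points $x,d$. A compact convex set is the closed convex hull of its exposed points [Rockafellar, 1970, Section 18]. Since $\Phi_c$ is linear, it follows that $\Phi_c(\mathcal M\times\mathcal M)\subseteq\mathcal M$.

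Fix $x,d\in\mathcal M$, a number $\theta\in(\gamma-\gamma^2,\gamma)$, and an integer $m$. For $0\le j\le m$, let $y_{0,j}=x$ if $j\le\theta m$, and $y_{0,j}=d$ otherwise. Define
$$y_{i+1,j}=\Phi_c(y_{i,j},y_{i,j+1})\in\mathcal M.$$
On cell $c$, the vector $y_{m,0}$ equals $\mathbb E\,y_{0,\xi}$ with $\xi\sim\mathrm{Bin}(m,\gamma-\gamma^2)$. On the other cells the same holds with $\xi\sim\mathrm{Bin}(m,\gamma)$. By the law of large numbers,
$$y_{m,0}\to P_cx+(I-P_c)d,$$
and this limit lies in $\mathcal M$. So any cell of a point of $\mathcal M$ can be replaced by the same cell of another point of $\mathcal M$. Doing this for each cell in turn gives $\mathcal M=\Omega$.

**(b)** Number the updates by their first read, and let $\Delta_t$ be the full increment of update $t$. Put $X_t=x_0+\sum_{s<t}\Delta_s$, so that $X_{T+1}$ is the final vector. Write $s\sim t$ for adjacency in the lifetime graph.

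A non-neighbor of $t$ contributes equally to $X_t$ and $\widehat x_t$. A neighbor $s$ contributes, up to sign, a coordinate projection of $\Delta_s$ to their difference. Therefore
$$\|\widehat x_t-X_t\|\le\sum_{s\sim t}\|\Delta_s\|.\tag{11}$$

Let $K=\max_t\|d_t-\widehat x_t\|$, so that (11) is at most $\gamma\kappa K$. Define $y_1=x_0$ and $y_{t+1}=(1-\gamma)y_t+\gamma d_t\in\mathcal M$. Then
$$X_{t+1}-y_{t+1}=(1-\gamma)(X_t-y_t)+\gamma(X_t-\widehat x_t).$$
By induction, $\|X_t-y_t\|\le\gamma\kappa K$, and so $\|\widehat x_t-y_t\|\le2\gamma\kappa K$. It follows that $K\le D+2\gamma\kappa K\le D+K/2$. Hence $K\le2D$, which gives both bounds. ∎

### A.6 Proof of Theorem 5

By Theorem 3, the memory and all reads lie in $\Omega=\mathcal M$. Hence $\|\Delta_t\|\le\eta D$. Keep the notation $X_t$ from A.5. Let $\kappa_t$ be the degree of $t$ in the lifetime graph, and let $\epsilon_t=\|v_t-\nabla f(\widehat x_t)\|$.

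When an update starts, at most $p-1$ others are running. So there are at most $(p-1)T$ edges, and $\sum_t\kappa_t\le2(p-1)T$. Also $k_t^c\le\kappa_t$, so $\eta(1-\eta)^{\kappa_t}\le\gamma_t^c\le\eta$.

Let $d_t^*$ minimize $\langle\nabla f(\widehat x_t),\cdot\rangle$ over $\mathcal M$. Since $\mathcal M$ is a product, $d_t$ and $d_t^*$ are optimal in each cell separately, and $g(\widehat x_t)$ is a sum of nonnegative cell gaps $g_t^c$. Optimality of $d_t^c$ gives
$$\langle\nabla f(\widehat x_t)^c,\ d_t^c-\widehat x_t^c\rangle\le-g_t^c+\|(\nabla f(\widehat x_t)-v_t)^c\|\,\|(d_t-d_t^*)^c\|.$$
Multiply by $\gamma_t^c$, sum over cells, and apply the Cauchy-Schwarz inequality:
$$\langle\nabla f(\widehat x_t),\Delta_t\rangle\le-\eta(1-\eta)^{\kappa_t}g(\widehat x_t)+\eta D\epsilon_t.$$
Smoothness and (11) give
$$f(X_{t+1})\le f(X_t)+\langle\nabla f(\widehat x_t),\Delta_t\rangle+L\eta^2D^2\big(\kappa_t+\tfrac12\big).$$
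Summing over $t$ and using $X_{T+1}\in\mathcal M$, we obtain
$$\eta\sum_t(1-\eta)^{\kappa_t}g(\widehat x_t)\le\delta+2pL\eta^2D^2T+\eta D\sum_t\epsilon_t.$$
By Bernoulli's inequality, $\sum_t(1-\eta)^{\kappa_t}\ge T(1-2\eta p)\ge T/2$. The gaps are nonnegative, so the bound follows. ∎

## References

[Chan and Lane, 2014] W. Chan and I. Lane. Distributed asynchronous optimization of convolutional neural networks. In *Interspeech*, 2014.

[Erbe and Zhang, 1989] L. H. Erbe and B. G. Zhang. Oscillation of discrete analogues of delay equations. *Differential and Integral Equations*, 2:300–309, 1989.

[Erdős and Lovász, 1975] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627, 1975.

[Fialho and Procacci, 2025] P. M. S. Fialho and A. Procacci. On the independent set polynomial of graphs and claw-free graphs. arXiv:2505.22766, 2025.

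[Frank and Wolfe, 1956] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[Gu *et al.*, 2019] B. Gu, W. Xian and H. Huang. Asynchronous stochastic Frank-Wolfe algorithms for non-convex optimization. In *IJCAI*, 2019.

[Győri and Ladas, 1991] I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations*. Clarendon Press, 1991.

[Hofer-Temmel, 2015] C. Hofer-Temmel. Shearer's point process and the hard-sphere model in one dimension. arXiv:1504.02672, 2015.

[Jansen, 2015] S. Jansen. Cluster and virial expansions for the multi-species Tonks gas. arXiv:1503.02338, 2015.

[Koloskova *et al.*, 2022] A. Koloskova, S. U. Stich and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In *NeurIPS*, 2022.

[Mania *et al.*, 2017] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27:2202–2229, 2017.

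[Mathieu and Temmel, 2012] P. Mathieu and C. Temmel. K-independent percolation on trees. *Stochastic Processes and their Applications*, 122, 2012.

[Mishchenko *et al.*, 2022] K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. In *NeurIPS*, 2022.

[Pegden, 2012] W. Pegden. The Lefthanded Local Lemma characterizes chordal dependency graphs. arXiv:1204.5922, 2012.

[Recht *et al.*, 2011] B. Recht, C. Ré, S. Wright and F. Niu. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. In *NeurIPS*, 2011.

[Rockafellar, 1970] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Sadiev *et al.*, 2026] A. Sadiev, A. Maranjyan, I. Ilin and P. Richtárik. Ringmaster LMO: Asynchronous linear minimization oracle momentum method. arXiv:2605.18174, 2026.

[Scott and Sokal, 2005] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118:1151–1261, 2005.

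[Shearer, 1985] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5:241–245, 1985.

[Wan *et al.*, 2022] Y. Wan, W.-W. Tu and L. Zhang. Online Frank-Wolfe with arbitrary delays. In *NeurIPS*, 2022.

[Wang *et al.*, 2016] Y.-X. Wang, V. Sadhanala, W. Dai, W. Neiswanger, S. Sra and E. Xing. Parallel and distributed block-coordinate Frank-Wolfe algorithms. In *ICML*, 2016.

[Zhang *et al.*, 2016] W. Zhang, S. Gupta, X. Lian and J. Liu. Staleness-aware async-SGD for distributed deep learning. In *IJCAI*, 2016.

[Zhuo *et al.*, 2020] J. Zhuo, Q. Lei, A. Dimakis and C. Caramanis. Communication-efficient asynchronous stochastic Frank-Wolfe over nuclear-norm balls. In *AISTATS*, 2020.
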